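# The Complexity–Gap Trade-off of D2D Link Scheduling with Link-Dependent Path-Loss Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much computation is needed to schedule $K$ device-to-device (D2D) links within a given additive gap from the optimum. We use the fading model of Kim and Lee's BanditLinQ, in which every transmitter–receiver pair has its own path-loss exponent. Here the exponents are arbitrary in $[\beta,\bar\beta]$, with $2<\beta<\bar\beta$, and the links have equal length and lie in a square of area $O(K)$. For each $\tau\in(0,1)$, we give a scheduler that uses positions and statistical channel information to attain a sum-throughput gap $\tilde O(K^{\delta_\beta(\tau)})$ in time $\exp(\tilde O(K^\tau))$. The function $\delta_\beta$ is explicit and piecewise linear. We then prove that this exponent is optimal in the worst case, provided that the constant in the area bound is large enough and that 3-SAT with $N$ clauses has no randomized $\exp(N^{1-\Omega(1)})$-time algorithm. Under these assumptions, a constant gap costs time $\exp(K^{(\beta-1)/(2\beta-4)+o(1)})$ for $\beta>3$ and $\exp(K^{1-o(1)})$ for $\beta\le3$. For the range $[3.5,4.5]$ used by Kim and Lee, the cost is $\exp(K^{5/6+o(1)})$, whereas $\exp(K^{1/2+o(1)})$ suffices if all interfering paths share one exponent. The results also hold for the ergodic sum-spectral efficiency when the local density is at most $O(\log^2K)$.

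## I. Introduction

A base station (BS) that controls $K$ D2D links must choose among $2^K$ on–off schedules. Kim and Lee [1] reduce this search by clustering. Their L-QuasiOpt algorithm optimizes each cluster against random activity in the others, and their BanditLinQ algorithm learns cluster actions from one-bit feedback. With clusters of sizes $K_c$, only $\sum_c2^{K_c}$ actions are examined.

The loss is bounded in [1] by a constant throughput gap. That constant is independent of the learning horizon, but it depends on the network and may grow with $K$. This raises the question of how small a gap any scheduler can guarantee at a given complexity.

The answer depends on a distinctive feature of the model in [1]: each pair of nodes has its own path-loss exponent. With a common exponent, distant interference varies smoothly in space and has a short description. With separate exponents, many weak interference paths can together carry hard constraints across the network. We quantify this effect.

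### A. Related Works

FlashLinQ [2] and ITLinQ [3] schedule links by pairwise interference tests. Sum-rate maximization is NP-hard for general gains [4], and SINR scheduling is NP-hard in the plane [5]. Multiplicative approximations under Rayleigh fading and shadowing are studied in [6], [7]. These works do not determine the time needed for a prescribed additive gap.

The closest trade-offs concern two extreme cases. For planar problems with short-range interactions, relative error $\epsilon$ is attainable in time $2^{O(1/\epsilon)}$ times a polynomial, as for Ising models [8], and Marx [9] proved nearly matching conditional lower bounds for several planar problems. For dense problems without geometry, sampling and low-rank approximation give approximation schemes [10], [11]. Lower bounds for dense and almost sparse instances appear in [12]. Power-law interference lies between these cases. We are not aware of an earlier tight trade-off for it, either in scheduling or for spin systems.

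Our algorithm combines Maurey's sampling argument [13] with dynamic programming over representatives, as in [14]. The common-exponent result uses multipole expansions [15]. Our lower bound uses Dinur's PCP theorem [16], grid routing in the style of [9], and the randomized Hadamard transform [17].

### B. Contributions

For $0<\tau<1$, define

$$
\delta_\beta(\tau)=\begin{cases}
1-\frac{\beta-1}{2}\tau, & 2<\beta\le3,\\[2pt]
1-\tau, & \beta>3,\ \tau\le\frac12,\\[2pt]
\frac{\beta-1}{2}-(\beta-2)\tau, & \beta>3,\ \tau>\frac12.
\end{cases}\tag{1}
$$

Our results, for the networks specified in Section II, are as follows.

- We give a deterministic scheduler with running time $\exp(\tilde O(K^\tau))$ and gap $\tilde O(K^{\delta_\beta(\tau)})$. It schedules each part of the network against a list of representative schedules of the other parts.

- We construct networks on which no scheduler with running time $\exp(K^\tau)$ can guarantee a smaller gap exponent. This holds under the 3-SAT hypothesis of Section IV, for a sufficiently large area constant. It covers every clustering rule and every use of one-bit feedback within that time.

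- We show that a common exponent permits any inverse-polynomial gap in time $\exp(K^{1/2+o(1)})$. Under the same assumptions, an arbitrarily narrow interval of exponents therefore makes a constant gap strictly harder to attain.

## II. System Model and Problem Statement

### A. Network and Channel Model

Fix rational constants $2<\beta<\bar\beta$, $d_0\ge1$, ${\sf snr}>0$, $r>0$ and $\lambda>0$, and an integer $m\ge1$. There are $K$ links of length $d_0$. Their transmitters lie in a square of side at most $\lambda\sqrt K$.

The mean gain from transmitter $\ell$ to receiver $k$, at distance $d_{k\ell}>0$, is

$$g_{k\ell}=d_{k\ell}^{-\beta_{k\ell}},\qquad \beta_{k\ell}\in[\beta,\bar\beta].$$

As in [1], desired links have Nakagami-$m$ fading and interfering links have Rayleigh fading. For a schedule $a\in\{0,1\}^K$,

$$
{\sf SINR}_k=\frac{g_{kk}H_k}{{\sf snr}^{-1}+I_k(a)},\qquad I_k(a)=\sum_{\ell\ne k}a_\ell g_{k\ell}E_{k\ell}.
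$$

Here $H_k$ is gamma with shape $m$, $E_{k\ell}$ is exponential, and all these variables are independent with mean one.

Divide the square into *cells* of side $d_0$. A link belongs to the cell of its transmitter. Put $\kappa=\lceil\log^2K\rceil$.

### B. Link Scheduling Problem

We maximize $U(a)=\sum_ku_k(a)$ for either utility of [1].

1. *Throughput:* $u_k(a)=a_k\,r\,\mathbb P[\log_2(1+{\sf SINR}_k)>r]$. Cells may contain any number of links.
2. *Ergodic spectral efficiency:* $u_k(a)=a_k\,\mathbb E\log_2(1+{\sf SINR}_k)$. Here we assume at most $\kappa$ links per cell. This holds with high probability for links dropped uniformly at a fixed density.

The scheduler is given all positions and exponents. The *gap* of its output $a$ is $U^\star-U(a)$, where $U^\star=\max_aU(a)$. Constants may depend on the fixed parameters, and $\tilde O$ hides powers of $\log K$ or $\log N$.

Averaging over $H_k$ gives $u_k(a)=a_k\mathbb E\psi_k(I_k(a))$. For both utilities, on $[-1/(2\,{\sf snr}),\infty)$ we have $\psi_k>0$ and $\psi_k'<0$. On this interval, $\psi_k$ and each of its derivatives are bounded uniformly in $k$. Also, $\psi_k(z)=O(1/z)$ as $z\to\infty$.

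Rounding, truncating and convolving the terms of $I_k$ computes $u_k(a)$ to within $K^{-C}$ in polynomial time, for any fixed $C$. We work at such a precision throughout and suppress the rounding errors.

We use two elementary facts. First, the $p$th cumulant of $\sum_\ell g_\ell E_\ell$ is $(p-1)!\sum_\ell g_\ell^p$. Second, if $Y\ge0$ is independent of $X,X'\ge-1/(2\,{\sf snr})$, then Taylor's theorem gives

$$
|\mathbb E\psi_k(Y+X)-\mathbb E\psi_k(Y+X')|\le C_q\Big(\sum_{p=1}^q|\mathbb EX^p-\mathbb EX'^p|+\mathbb E|X|^{q+1}+\mathbb E|X'|^{q+1}\Big).\tag{2}
$$

Finally, (1) can be written as

$$
\delta_\beta(\tau)=1-(\beta-2)\tau+\max_{\tau/2\le\nu\le\min\{\tau,1/2\}}(\beta-3)\nu.\tag{3}
$$

## III. Link Scheduling with Lists of Representatives

In this section, we attain the gap in (1). Let $B=K^\tau$. Enlarge the square to $L\times L$ cells, where $L=O(\sqrt K)$ is a power of two, and split it recursively into four equal *blocks*. A schedule is *admissible* if it activates at most $\kappa$ links per cell.

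### A. Compressing the Schedules of a Block

For schedules $x,x'$ of a block $v$ and a link $k$ outside $v$, define

$$
e_k(x,x')=\min\Big\{1,\ \Big|\sum_{\ell\in v}g_{k\ell}(x_\ell-x'_\ell)\Big|+\Big(\sum_{\ell\in v}g_{k\ell}^2(x_\ell-x'_\ell)^2\Big)^{1/2}\Big\}.
$$

The two sums are the mean and variance of the change in interference at receiver $k$. Hence replacing $x$ by $x'$ changes $u_k$ by $O(e_k(x,x'))$, whatever the schedule outside $v$. Put

$$D_v(x,x')=\sum_{\text{cells }c\notin v}\ \max_{k\in c}e_k(x,x'),$$

where empty cells contribute zero.

**Lemma 1.** *The admissible schedules of an $n\times n$ block can be partitioned into $\exp(\tilde O(B))$ classes of $D_v$-diameter at most $\eta_n$. Here $\eta_n=0$ for $n\le\sqrt B$, and otherwise*

$$\eta_n=\tilde O(n^2)\big(B^{2-\beta}\min\{n,B\}^{\beta-3}+B^{(1-\beta)/2}\big).$$

*Proof:* See Appendix A.

### B. The Scheduling Algorithm

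Each block receives a list of schedules. A *context* $o$ of a block $v$ consists of one list member for each sibling of $v$ and for each sibling of an ancestor of $v$. It thus schedules all links outside $v$.

**Algorithm 1.**

1. For each cell, list all its admissible schedules.
2. For each larger block $v$, of side $n$, scan all concatenations of members of its four children's lists. Keep a candidate if its $D_v$-distance from every kept candidate exceeds $\eta_n$. Let $\pi_v$ map each candidate to a kept one within distance $\eta_n$, fixing the kept ones.
3. For a cell $c$, set $F_c(x,o)=\sum_{k\in c}u_k(x,o)$. For a block with children $v_1,\dots,v_4$, set
$$F_v(x,o)=\max_{\pi_v(x_1,\dots,x_4)=x}\ \sum_{i=1}^4F_{v_i}\big(x_i,\ o\cup(x_j)_{j\ne i}\big).$$
4. Maximize $F$ at the root, trace the maximizers back to the cells, and output their schedules.

**Theorem 1.** *For every fixed $\tau\in(0,1)$ and either utility, Algorithm 1 runs in time $\exp(\tilde O(K^\tau))$ and has gap $\tilde O(K^{\delta_\beta(\tau)})$.*

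*Proof:* See Appendix B.

Shorter lists suffice when path loss is a single function of distance.

**Proposition 1.** *Suppose that $\beta_{k\ell}=\beta$ for all $k\ne\ell$. For all fixed $\zeta,Q>0$, a gap of at most $K^{-Q}$ is attainable in time $\exp(O(K^{1/2+\zeta}))$.*

*Proof:* See Appendix C.

## IV. Optimality of the Trade-off

In this section, we prove the matching lower bound under the following assumption.

**Hypothesis H.** *There is no $\zeta>0$ for which a bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $\exp(N^{1-\zeta})$.*

We do not assume the stronger exponential time hypothesis. Hypotheses of this weaker type, and their use with PCPs, are discussed in [18].

We use the following consequence of Dinur's theorem [16] and degree reduction [19]. There are constants $\alpha>0$ and $d_1$, and a polynomial-time map from 3-CNF formulas with $N_0$ clauses to 3-CNF formulas with $N=\tilde O(N_0)$ clauses, with these properties:

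- Each variable of the image occurs at most $d_1$ times.
- A satisfiable formula has a satisfiable image.
- For an unsatisfiable formula, every assignment violates at least $\alpha N$ clauses of the image.

We call the images *yes-formulas* and *no-formulas*.

### A. From Formulas to Networks

For a positive semidefinite matrix $J$ indexed by the grid $[n]^2$ and a set $\Pi\subseteq[n]^2$ of *pinned* points, let

$$\mu(J,\Pi)=\min\{s^\top Js:\ s\in\{\pm1\}^{[n]^2},\ s_i=1\text{ for }i\in\Pi\}.$$

We call the $s_i$ *spins*. The first lemma encodes a formula in couplings that decay as a power of distance.

**Lemma 2.** *Given a yes- or no-formula with $N$ clauses and an integer $1\le M\le N$, a randomized polynomial-time algorithm constructs $R=\Theta(\sqrt{N/M})$, $n=MR\,N^{o(1)}$, a set $\Pi$, and a positive semidefinite matrix $G$ on $[n]^2$ such that*

$$|G_{ij}|\le\tilde O(R^{\beta-1})\,(1+\|i-j\|)^{-\beta}.$$

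*For a yes-formula, $\mu(G,\Pi)=0$ with probability at least $0.9$. For a no-formula, $\mu(G,\Pi)\ge\alpha N/7$ always.*

*Proof:* See Appendix D.

A constraint between spins at distance $R$ would ordinarily have weight at most $R^{-\beta}$. Lemma 2 raises this to about $R^{1-\beta}$ by spreading $R^2$ constraints over all pairs of spins in two $R\times R$ tiles. The second lemma realizes such couplings by path-loss exponents.

**Lemma 3.** *There is a constant $\lambda_0$ with the following property. Fix an integer $q\ge2$. There is $c_q>0$ such that, for all sufficiently large integers $h$, all $n\ge2$, all $\Pi$, and all positive semidefinite $J$ on $[n]^2$ with*

$$|J_{ij}|\le c_qh^{-\beta}(1+\|i-j\|)^{-\beta},$$

*one can construct a network of $K=2(hn)^2$ links and a number $U_0$ satisfying*

$$U_0-2\mu(J,\Pi)-O(Kh^{-q})\le U^\star\le U_0-\tfrac12\mu(J,\Pi)+O(Kh^{-q}).$$

*The construction takes time polynomial in $K$. The network lies in a square of side $\lambda_0\sqrt K$ and has at most two links per cell.*

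*Proof:* See Appendix E.

### B. The Lower Bound

**Theorem 2.** *Assume Hypothesis H and $\lambda\ge\lambda_0$. Fix $\tau\in(0,1)$, $\epsilon>0$, and either utility. No randomized scheduler with running time $\exp(K^\tau)$ attains gap at most $K^{\delta_\beta(\tau)-\epsilon}$, with probability at least $2/3$, on all sufficiently large networks. This remains true for networks with at most two links per cell.*

*Proof:* See Appendix F.

Locating the zero of (1) gives the cost of a constant gap.

**Corollary 1.** *Let $\tau^\star=1$ for $\beta\le3$ and $\tau^\star=\frac{\beta-1}{2\beta-4}$ for $\beta>3$. Any fixed positive gap is attainable in time $\exp(O(K^\tau))$ for every $\tau>\tau^\star$. Under the assumptions of Theorem 2, it is not attainable in such time for any $\tau<\tau^\star$.*

**Table I.** Time exponent for a constant gap.

| Smallest path-loss exponent $\beta$ | $(2,3]$ | $3.5$ | $4$ | $4.5$ |
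|---|---|---|---|---|
| Link-dependent exponents (tight under H) | $1$ | $5/6$ | $3/4$ | $7/10$ |
| Common exponent (upper bound) | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

**Remark 1 (Clustering).** Suppose that clusters are found in polynomial time and have at most $K^\tau$ links. Then L-QuasiOpt runs in time $\exp(K^{\tau+o(1)})$. Under the assumptions of Theorem 2, its worst-case gap is at least $K^{\delta_\beta(\tau)-o(1)}$ for infinitely many $K$. For clusters of size $K^{o(1)}$, this is $K^{1-o(1)}$.

**Remark 2 (One-bit feedback).** A scheduler that knows the gains can simulate ACK/NACK feedback. Theorem 2 therefore applies to any learning algorithm, including BanditLinQ, that outputs a schedule after at most $\exp(K^\tau)$ fading blocks and computation steps.

## V. Conclusion

We matched upper and lower bounds on the exponent of the scheduling gap at every running time $\exp(K^\tau)$, $0<\tau<1$, for planar networks with link-dependent path-loss exponents. The lower bound is conditional on Hypothesis H and uses a sufficiently large constant spacing between link pairs. It is a worst-case result, and it does not decide the complexity for independent random exponents, as drawn in the simulations of [1]. The matching algorithm needs positions and statistical channel information, and its guarantee is asymptotic.

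## VI. Appendix

### A. Proof for Lemma 1

If $n\le\sqrt B$, there are at most $(K+1)^{\kappa B}$ admissible schedules, and singleton classes suffice. Otherwise put $R=B/n<n$.

Measure distances between cells in the $\ell_\infty$ norm of their indices. If the cells of $k$ and $\ell$ are at distance $j\ge3$, then $d_{k\ell}\ge(j-2)d_0\ge j/3\ge1$. Thus $g_{k\ell}\le(j/3)^{-\beta}$.

The *depth* of a cell of $v$ is its distance to the complement of $v$ in the infinite grid. At most $4n$ cells have any given depth. Let $\rho_\ell$ be the depth of the cell of link $\ell$.

Given an admissible $x$, sample each active link independently with probability $p_\ell=\min\{1,R/\rho_\ell\}$. The expected sample size is at most $4\kappa nR(1+\ln n)=\tilde O(B)$. For a link $k$ outside $v$, put

$$
Z_k=\sum_{\ell\text{ sampled}}\frac{g_{k\ell}}{p_\ell}-\sum_{\ell\in v}g_{k\ell}x_\ell,\qquad V_k=\sum_{\ell:\,p_\ell<1}\frac{g_{k\ell}^2x_\ell}{p_\ell}.
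$$

Then $Z_k$ is a sum of independent centered terms, with variance at most $V_k$.

Let the cell $c$ of $k$ be at distance $t$ from $v$, and put $s=\max\{t,R\}$. Call $c$ *close* if $s<3$, and suppose for now that it is not close. A link with $p_\ell<1$ lies at a cell distance $j\ge\max\{t,\rho_\ell\}\ge s$ from $c$, and $1/p_\ell\le\min\{j,n\}/R$. There are $8j$ cells at distance $j$ from $c$.

- If $t\le n$, then $V_k=O(\kappa s^{3-2\beta}/R)$, and each term of $Z_k$ is $O(s^{1-\beta}/R)$.
- If $t>n$, then $V_k=O(\kappa n^4t^{-2\beta}/B)$, and each term is $O(n^2t^{-\beta}/B)$.

Accordingly, define

$$
w_c=\begin{cases}R^{-1/2}s^{3/2-\beta}+R^{-1}s^{1-\beta},&t\le n,\\ n^2B^{-1/2}t^{-\beta},&t>n.\end{cases}
$$

By Bernstein's inequality and a union bound, with probability at least $3/4$ we have $|Z_k|=\tilde O(w_c)$ for all these links $k$. With probability at least $1/2$, the sample has at most twice its expected size. Assign to $x$ one sample with both properties.

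Group schedules by their assigned sample. There are $\exp(\tilde O(B))$ classes. Two schedules $x,x'$ in one class agree wherever $p_\ell=1$, so

$$e_k(x,x')\le|Z_k|+|Z'_k|+\sqrt{V_k+V'_k}=\tilde O(w_c).$$

It remains to sum over cells. There are $O(n+t)$ cells at distance $t$ from $v$. Those with $t>n$ contribute $\tilde O(n^{4-\beta}B^{-1/2})$.

For $t\le n$, we have $s_0\le s\le n$ with $s_0=\max\{1,R\}$, and $\sum_{t\le n}1/s\le1+\ln n$. These cells therefore contribute

$$\tilde O\big(nR^{-1/2}s_0^{5/2-\beta}+nR^{-1}s_0^{2-\beta}+n^{4-\beta}B^{-1/2}\big).$$

The first two terms are at most $nR^{2-\beta}=n^2B^{2-\beta}n^{\beta-3}$ if $R\ge1$, and at most $n/R=n^2/B$ if $R<1$. The last term is at most $n^2B^{(1-\beta)/2}$ because $n>\sqrt B$.

Close cells exist only if $n>B/3$. There are $O(n)$ of them and $e_k\le1$, so they contribute $O(n^2/B)$. All these contributions are within the stated bound. ∎

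### B. Proof for Theorem 1

*Admissibility.* For spectral efficiency, every schedule is admissible. For throughput, consider a cell with more than $\kappa$ active links. Each of them has at least $\kappa$ interferers with gain at least $g_0=(3d_0)^{-\bar\beta}$. Put $\theta=2^r-1$. Since $g_{kk}\le1$, its success probability is at most

$$\mathbb P[H_k>\theta I_k]\le\mathbb Ee^{H_k/2}\,\mathbb Ee^{-\theta I_k/2}\le2(1+\theta g_0/2)^{-\kappa}=K^{-\omega(1)}.$$

Switching off all such cells cannot hurt other links. Hence some admissible schedule has gap $K^{-\omega(1)}$.

*Running time.* A list has at most one member in each class of Lemma 1, so it has size $\exp(\tilde O(B))$. A context consists of $O(\log K)$ list members. All tables can therefore be filled in time $\exp(\tilde O(B))$.

*Gap.* For an admissible $a$, define representatives recursively. On a cell, $\bar a_c$ is the restriction of $a$. On a larger block, $\bar a_v=\pi_v(\bar a_{v_1},\dots,\bar a_{v_4})$.

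Let $a^{(c)}$ equal $a$ on $c$ and equal $\bar a_v$ on every maximal block $v$ not containing $c$. By induction on the recursion, Algorithm 1 maximizes

$$\hat U(a)=\sum_c\sum_{k\in c}u_k(a^{(c)})$$

over all admissible $a$.

To pass from $a$ to $a^{(c)}$, visit the blocks not containing $c$ in increasing size. At each one, replace $(\bar a_{v_1},\dots,\bar a_{v_4})$ by $\bar a_v$. This changes the utility of cell $c$ by $O(\kappa\max_{k\in c}e_k)$, and the pair of schedules involved does not depend on $c$. Summing over $c$ and $v$ gives

$$|U(a)-\hat U(a)|=O\Big(\kappa\sum_n\frac{L^2}{n^2}\eta_n\Big),$$

where $n$ runs over the $O(\log K)$ block sides.

Whenever $\eta_n\ne0$, we have $\sqrt B\le\min\{n,B\}\le\min\{B,O(\sqrt K)\}$. By (3), the sum is $\tilde O(K^{\delta_\beta(\tau)})$. The term $KB^{(1-\beta)/2}$ corresponds to $\nu=\tau/2$. The gap is at most twice this error plus $K^{-\omega(1)}$. ∎

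### C. Proof for Proposition 1

Put $R=K^{\zeta/2}$. In a block $v$ of side $n$, call a link *inner* if its depth exceeds $R$. Call a sub-block of side $j$ *good* if all its cells have depth at least $10j$.

For large $K$, the maximal good sub-blocks cover the inner links. Those of side $j$ lie within depth $22j$, so there are $O(n/j)$ of them, and $O(n)$ in total.

Identify the plane with $\mathbb C$. In a maximal good sub-block with center $z$ and side $j$, write transmitter positions as $z+jd_0\xi_\ell$, with $|\xi_\ell|\le1$. Fix large constants $q$ and $C$. The *signature* of an admissible schedule $x$ records:

- its restriction to the links that are not inner;
- for each maximal good sub-block, the sums $\sum x_\ell\xi_\ell^{i}\bar\xi_\ell^{\,i'}$ over its inner links, for $0\le i,i'\le C\log_2K$, rounded to precision $K^{-C}$.

There are $\exp(\tilde O(nR))$ signatures. Run Algorithm 1, keeping one candidate per signature.

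If a link $k$ outside $v$ has its receiver at $y$, then $\omega=jd_0/(y-z)$ satisfies $|\omega|\le1/8$, and

$$g_{k\ell}^p=|y-z|^{-p\beta}(1-\omega\xi_\ell)^{-p\beta/2}(1-\bar\omega\bar\xi_\ell)^{-p\beta/2}.$$

For $p\le q$, the coefficient of $\xi_\ell^i\bar\xi_\ell^{\,i'}$ in this series is $O(2^{-i-i'})$. Thus equal signatures give inner interferences whose first $q$ cumulants agree to within $O(K^{1-C})$. These interferences have $L^{q+1}$ norm $O(\kappa R^{2-\beta})=o(1)$, so their first $q$ moments also agree to within $O(K^{1-C})$.

By (2), one replacement changes $u_k$ by $O(K^{1-C}+(\kappa R^{2-\beta})^{q+1})$. There are $O(K)$ blocks and $K$ links. For large $q$ and $C$, the argument of Appendix B gives gap at most $K^{-Q}$. ∎

### D. Proof for Lemma 2

*Routing.* Repeat literals if necessary so that each clause has three. Split the variables into $M$ groups of size $O(N/M)$, and split the clauses likewise. Take an $M\times M$ array of tiles, and give each variable of group $i$ a spin in tile $(i,i)$.

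For each occurrence of such a variable in a clause of group $j$, create a chain of spins, one per tile. It runs along row $i$ from $(i,i)$ to $(i,j)$, and then along column $j$ to $(j,j)$. Impose linear equations equating its first spin with the variable's spin, and equating consecutive spins.

For each clause, add two free spins $z_1,z_2$ and a pinned spin $z_3$ in its diagonal tile. Impose

$$l_1+l_2+l_3+z_1+z_2-z_3=0,$$

where $l_1,l_2,l_3$ are the chain ends, negated for negative literals. This equation is solvable exactly when some $l_i$ equals $1$.

Assign each equation to a tile containing one of its spins. All its spins then lie in that tile or a neighboring one. A chain visiting tile $(i,j)$ starts in group $i$ or ends in group $j$, so every tile has $O(N/M)$ spins and equations. Choose a power of two $R=\Theta(\sqrt{N/M})$ with $R^2$ exceeding both counts.

Let $\sigma$ be the vector of all these spins. Write the equations of tile $t$ as $C_t\sigma=0$, padded to $R^2$ rows. Each column of $C_t$ has $O(1)$ nonzero entries.

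A yes-formula gives a solution of all equations. For a no-formula, every $\sigma$ with the required pins satisfies

$$\sum_t\|C_t\sigma\|^2\ge\alpha N.\tag{4}$$

Indeed, each clause violated by the variable spins has a nonzero integer residual in its own equation or in one of its own chains.

*Spreading.* Write $C_t=\sum_{p=1}^6C_{t,p}$, where each row of $C_{t,p}$ has at most one nonzero entry, equal to $\pm1$. Let $W$ be $R^{-1}$ times an $R^2\times R^2$ Hadamard matrix whose columns have been multiplied by independent random signs. Then $W$ is orthogonal.

Let $Y$ be a power of two in $[\log N,2\log N)$, and define $f$ by $2^f=2RY$. Introduce vectors $y_{t,p}\in\mathbb R^{R^2}$. Encode each coordinate by $f+1$ new spins, called *digits*, as

$$\frac1{2R}\Big(w_*+\sum_{b=0}^{f-1}2^bw_b\Big).$$

This expression takes every value in $R^{-1}\mathbb Z\cap[-Y,Y]$. With $s$ denoting all spins, define $G$ by

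$$s^\top Gs=\sum_t\Big(\sum_{p=1}^6\|y_{t,p}-WC_{t,p}\sigma\|^2+\Big\|\sum_{p=1}^6y_{t,p}\Big\|^2\Big).\tag{5}$$

For a yes-formula, fix a solution $\sigma$. Each coordinate of $WC_{t,p}\sigma$ is a multiple of $1/R$. By Hoeffding's inequality, its magnitude exceeds $Y$ with probability at most $2e^{-Y^2/2}$. There are $O(N^2)$ coordinates. For large $N$, with probability at least $0.9$ we can therefore take $y_{t,p}=WC_{t,p}\sigma$ for all $t,p$, and (5) vanishes.

For any $s$, the vector $WC_t\sigma$ is a signed sum of the seven residual vectors of tile $t$ in (5). By Cauchy–Schwarz, $\|C_t\sigma\|^2$ is at most seven times that tile's term. For a no-formula, (4) then gives $s^\top Gs\ge\alpha N/7$.

*Placement.* Make each tile an $R\times R$ array of square patches of side $O(\sqrt{\log N})$. Patch $i$ holds the digits of the $i$th coordinates of $y_{t,1},\dots,y_{t,6}$, and at most one spin of $\sigma$. Unused grid points receive zero rows and columns. The entries of $G$ are of three kinds.

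- Between spins of $\sigma$, the matrix is $\sum_{t,p}C_{t,p}^\top C_{t,p}$, by orthogonality of $W$. It is diagonal with bounded entries.
- Between digits, entries are $O(Y^2)$ and vanish unless the digits share a patch.
- Between a digit and a spin of $\sigma$, entries are $O(Y/R)$ and vanish beyond distance $\tilde O(R)$.

In each case, $|G_{ij}|(1+\|i-j\|)^\beta=\tilde O(R^{\beta-1})$. ∎

### E. Proof for Lemma 3

*Sites.* Choose a large constant $S$ and a small constant $\xi>0$. At each *site* $z\in[hn]^2$, place two links: one from $Sz$ to $Sz+(d_0,0)$, and one from $Sz+(d_0,\xi)$ to $Sz+(0,\xi)$.

Within a site, all exponents equal $\beta$. Thus all links have the same function $\psi$, and the two links of a site interfere with gain $\xi^{-\beta}$.

For distinct sites, put $b_{zz'}=\frac12(S\|z-z'\|)^{-\beta}$. Since $\bar\beta>\beta$, for large $S$ every gain in $[b_{zz'}/4,b_{zz'}]$ is realized by an allowed exponent. All gains between sites will lie in this range. The *default* gain is $b_{zz'}/2$.

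Let $\Lambda$ be the Lipschitz constant of $\psi$, and let $\iota=2\sum_{z'\in\mathbb Z^2\setminus\{z\}}b_{zz'}=O(S^{-\beta})$. Choose $S$ and $\xi$, independently of $q$, so that

$$\iota\le1,\qquad\Lambda\iota\le\psi(0)/4,\qquad2\,\mathbb E\psi(\xi^{-\beta}E)\le\psi(0)/4,$$

where $E$ is a unit exponential. The claims about area and cells follow.

A link that is the only active one at its site earns at least $3\psi(0)/4$, and it costs other sites at most $\psi(0)/4$. A site with both links active earns at most $\psi(0)/4$. Hence an optimal schedule activates exactly one link per site.

*Groups.* For $i\in[n]^2$, let *group* $i$ consist of the $q$ sites $hi-(t-1,0)$, $1\le t\le q$. The first is its *leader* and the others are its *followers*. At each of these sites, label the two links $+1$ and $-1$. If $i\in\Pi$, label both $+1$.

We depart from the default gains in two ways. First, the gain from a leader's link to a link of one of its followers is $b_{zz'}$ when their labels differ.

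The second change encodes $J$. Fix distinct numbers $x_1(0),\dots,x_q(0)\in(0.4,0.6)$. The Jacobian of their first $q$ power sums is a nonsingular Vandermonde matrix, up to scaling. So for some $u_0>0$ there is a smooth curve $x:[-u_0,u_0]\to(0.4,0.6)^q$ with

$$\sum_tx_t(u)=\sum_tx_t(0)+u,\qquad\sum_tx_t(u)^p=\sum_tx_t(0)^p\quad(2\le p\le q).\tag{6}$$

Newton's identities compute $x(u)$ as the roots of a polynomial of degree $q$.

For $j\ne i$, put $\hat b_{ij}=\frac12(Sh\|i-j\|)^{-\beta}$. Set the gain from a link labeled $s'$ at site $t$ of group $j$ to a link labeled $s$ at leader $i$ equal to

$$\hat b_{ij}\,x_t\big(\phi_{ij}(s,s')/\hat b_{ij}\big).$$

For large $h$, this lies in the required range whenever $|\phi_{ij}|\le u_0\hat b_{ij}$.

To define $\phi_{ij}$, let $I_i^0$ be the interference at leader $i$ when one link per site is active and all $\phi$ vanish. Its law does not depend on which links are active. Put

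$$\Psi_i(z)=\mathbb E\psi(I_i^0+z),\qquad\gamma_i=-\Psi_i'(0).$$

Since $\mathbb EI_i^0\le1$, we have $\gamma_i\ge\frac12\min_{[0,2]}|\psi'|>0$. Fix a grid neighbor $i^+$ of each $i$, and set

$$\phi_{ij}(s,s')=\big(J_{ij}ss'+J_{ii}\mathbf 1\{j=i^+\}\big)/\gamma_i.$$

For small enough $c_q$, we have $|\phi_{ij}|\le u_0\hat b_{ij}$.

*Followers agree with leaders.* Suppose that one link per site is active and that a follower in group $j$ has a different label from its leader. Switch to the other link at that follower.

The gain it receives from its leader falls from some $b\ge\frac12(Sq)^{-\beta}$ to $b/2$. Its remaining interference keeps the same law and has mean at most one. Its utility therefore rises by at least a positive constant independent of $h$.

The only other sites affected are the leaders of other groups. They lose $O(\sum_i\hat b_{ij})=O(h^{-\beta})$ in total. For large $h$, the switch increases $U$.

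Thus an optimal schedule is *regular*: it has one active link per site and a common label $s_i$ on each group $i$. The possible label vectors are exactly those with $s_i=1$ on $\Pi$.

*Utility of a regular schedule.* Sites other than leaders see only default gains, so their utilities do not depend on $s$. At leader $i$, let $X_i(s)$ be the interference from other groups, and let $X_i^0$ be its counterpart with $\phi=0$. The remaining interference is independent of these and has a fixed law. Put

$$z_i=\sum_{j\ne i}\phi_{ij}(s_i,s_j)=s_i(Js)_i/\gamma_i=O(h^{-\beta}).$$

By (6), $X_i(s)$ and $X_i^0+z_i$ have the same first $q$ cumulants, and hence the same first $q$ moments. Both have $L^{q+1}$ norm $O(h^{-\beta})$. By (2), leader $i$ earns

$$\Psi_i(z_i)+O(h^{-q})=\Psi_i(0)-s_i(Js)_i+O\big((Js)_i^2\big)+O(h^{-q}).$$

Let $U_0$ be the sum of all $\Psi_i(0)$ and of the utilities of the other sites. Then

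$$U=U_0-s^\top Js+O(\|Js\|^2)+O(Kh^{-q}).$$

Since $J$ is positive semidefinite, $\|Js\|^2\le\|J\|\,s^\top Js$. Its absolute row sums give $\|J\|=O(h^{-\beta})$, because $\beta>2$. For large $h$, the term $O(\|Js\|^2)$ thus has magnitude at most $\frac12s^\top Js$. Maximizing over $s$ proves the lemma. ∎

### F. Proof for Theorem 2

Suppose that such a scheduler exists. Choose $\tau'\in(\tau,1)$ with $\delta_\beta(\tau')>\delta_\beta(\tau)-\epsilon/2$, and let $\nu$ attain the maximum in (3) at $\tau'$. Choose $\eta>0$ so small that

$$(1+2\eta)\tau<\tau',\qquad(1+2\eta)(\delta_\beta(\tau)-\epsilon)<\delta_\beta(\tau')-\beta\eta.\tag{7}$$

Given a yes- or no-formula with $N$ clauses, put

$$X=N^{1/\tau'},\qquad M=\lceil X^{2\nu-\tau'}\rceil,\qquad P=\lceil X^{1/2-\nu}\rceil,\qquad h=\lceil X^\eta\rceil.$$

Then $1\le M\le N$. Lemma 2 gives a matrix $G$ with $R=\Theta(X^{\tau'-\nu})$ on a grid of side $X^{\nu+o(1)}$.

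Arrange $P\times P$ uncoupled copies of $G$ and its pinned set side by side. Multiply the resulting matrix by

$$\omega=h^{-\beta}R^{1-\beta}/\log^CN.$$

For a large constant $C$, any fixed $q$, and large $N$, this matrix satisfies the condition of Lemma 3. We obtain a network with $K=X^{1+2\eta+o(1)}$ links. Define

$$
\Gamma=\omega P^2\alpha N/7
=X^{-\beta\eta+(1-\beta)(\tau'-\nu)+1-2\nu+\tau'+o(1)}
=X^{\delta_\beta(\tau')-\beta\eta+o(1)}.
$$

Fix $q$ so large that $Kh^{-q}=o(\Gamma)$. For a yes-formula, $U^\star\ge U_0-o(\Gamma)$ with probability at least $0.9$. For a no-formula, $U^\star\le U_0-\Gamma/2+o(\Gamma)$ always.

Run the scheduler, evaluate its output $a$, and accept if $U(a)\ge U_0-\Gamma/4$. By (7), its gap guarantee is $o(\Gamma)$. For large $N$, we accept a yes-formula with probability at least $0.6$ and never accept a no-formula. One repetition gives bounded error.

By (7), the running time is $\exp(N^{1-\zeta})$ for some $\zeta>0$. Since $N=\tilde O(N_0)$, this contradicts Hypothesis H. ∎

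## References

[1] D. Kim and N. Lee, "BanditLinQ: A scalable link scheduling for dense D2D networks with one-bit feedback," arXiv:2304.12585, 2023.

[2] X. Wu et al., "FlashLinQ: A synchronous distributed scheduler for peer-to-peer ad hoc networks," *IEEE/ACM Trans. Netw.*, 2013.

[3] N. Naderializadeh and A. S. Avestimehr, "ITLinQ: A new approach for spectrum sharing in device-to-device communication systems," *IEEE J. Sel. Areas Commun.*, 2014.

[4] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, 2008.

[5] O. Goussevskaia, Y. A. Oswald, and R. Wattenhofer, "Complexity in geometric SINR," *Proc. MobiHoc*, 2007.

[6] J. Dams, M. Hoefer, and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," *IEEE Trans. Mobile Comput.*, 2015.

[7] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," arXiv:1706.05269, 2017.

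[8] N. Bansal, S. Bravyi, and B. M. Terhal, "Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs," *Quantum Inf. Comput.*, 2009.

[9] D. Marx, "On the optimality of planar and geometric approximation schemes," *Proc. FOCS*, 2007.

[10] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *Proc. STOC*, 1995.

[11] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[12] D. Fotakis, M. Lampis, and V. Th. Paschos, "Sub-exponential approximation schemes for CSPs: From dense to almost sparse," arXiv:1507.04391, 2015.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[14] B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle, "Boolean-width of graphs," *Theoret. Comput. Sci.*, 2011.

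[15] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, 1987.

[16] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[17] N. Ailon and B. Chazelle, "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, 2009.

[18] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is dead, long live SH," arXiv:2611.02650, 2026.

[19] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.
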